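# On Comparing Computable Distinguishers for Infinite Label Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite label space, all distinguishers are interchangeable: their dimensions are finite on the same classes, and Gourdeau, Lechner and Urner (2025) proved the same of their computable dimensions. We determine which distinguishers remain interchangeable when there are infinitely many labels. We first show that finiteness of one dimension implies finiteness of another exactly when a condition on alternating sequences of labels holds. This identifies the distinguishers that characterize uniform convergence, and shows that there are exactly six order-invariant dimensions up to equivalence. We then prove that computable dimensions obey the same criterion, but over a *compactification* of the label space. As a result, infinitely many distinguishers define exactly the graph dimension while having pairwise inequivalent computable dimensions. Turning to learnability, we identify the distinguishers that give necessary conditions, and show that no computable distinguisher dimension characterizes embeddability in a class with uniform convergence and a computable ERM. We conclude by proving that no local criterion decides whether a distinguisher gives a sufficient condition for learnability.

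## 1 Introduction

Many multiclass dimensions follow one recipe. One fixes a family $\Psi$ of maps from the labels to $\{0,1,*\}$, applies one such map at each point, and asks for binary shattering. Ben-David, Cesa-Bianchi, Haussler and Long (1995) showed that the choice of $\Psi$ hardly matters for finitely many labels: if $\Psi$ tells every two labels apart, its dimension characterizes PAC learnability. Gourdeau, Lechner and Urner (2025) attached a *computable* dimension to each such *distinguisher* and proved the corresponding result for computable PAC (CPAC) learnability.

For infinitely many labels the choice does matter, as the Natarajan and graph dimensions already show. We ask what takes the place of these two equivalence theorems. *When does finiteness of one computable distinguisher dimension imply finiteness of another? Is the answer determined by the classical dimensions?*

We begin with the classical comparison. Finite $\Psi$-dimension implies finite $\Phi$-dimension if and only if every long sequence of labels on which a member of $\Phi$ alternates has a long subsequence on which a member of $\Psi$ alternates (Theorem 7). Our main result is that the computable comparison is governed by the same condition once limit labels are added (Theorem 12). For the usual distinguishers this means adding a single label $\infty$. No hypothesis takes this label, and the classical dimensions ignore it. It nevertheless changes the answer, so the second question has a negative answer (Corollary 13).

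We then place learnability within this order. The families that give necessary conditions for PAC or CPAC learnability are exactly those of bounded support (Theorem 16). Uniform convergence is characterized by many distinguishers (Corollary 9), but its natural computable counterpart is characterized by none (Theorem 19). Every order-invariant distinguisher gives either a necessary or a sufficient condition for learnability, and never both (Corollary 17). For arbitrary distinguishers we do not characterize sufficiency. We prove instead that no criterion of the form of our other criteria can do so (Theorem 20).

### 1.1 Related Work

**Computable Learnability.** CPAC learning is due to Agarwal et al. (2020). Sterkenburg (2022) and Delle Rose et al. (2023) characterized the binary case through witnesses of non-shattering, and Kattermann and Krapp (2025) studied the gap between the VC dimension and its effective version. Our diagonal constructions use the device of Delle Rose et al. of devoting a block of points to each program. The closest work is that of Gourdeau et al. (2025). For infinite label spaces, they show that finite computable Natarajan dimension is necessary for CPAC learnability, and they separate the computable Natarajan and graph dimensions using a class on which the classical ones already differ. They also show that the DS dimension is not numerically equal to any $\Psi$-dimension.

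**Multiclass Learnability.** Daniely et al. (2015) showed that learnability does not require uniform convergence. Daniely and Shalev-Shwartz (2014) and Brukhim et al. (2022) proved that the DS dimension characterizes learnability, and distinguishers have since been regarded as a tool for finite label spaces (see Charikar and Pabbaraju, 2023). Chepoi and Maat (2026) give a unified account of multiclass dimensions in finite products. Our Lemma 15 uses the spanning method of Hanneke et al. (2026) and the counting argument of Pabbaraju (2026), and is close to a result of Li (2026) on prefix trees.

**Alternation.** In model theory, finite VC dimension is equivalent to bounded alternation along indiscernible sequences (see Simon, 2015, Chapter 2). Theorem 7 adapts this idea, together with the duality of Assouad (1983), to the comparison of two families of partial maps.

## 2 Problem Set-up

**Notation.** We write $[n]=\{1,\dots,n\}$. Unless stated otherwise, the domain and the label space $\mathcal Y$ are both $\mathbb N=\{0,1,\dots\}$. Tuples of domain points have distinct entries. A *word* is a finite sequence of labels, with repetitions allowed, and a *subword* is a subsequence.

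**Distinguishers.** A *family* is a nonempty set of functions $\mathcal Y\to\{0,1,*\}$. The *support* of such a function is the set of labels not sent to $*$. The function is *active* if it takes both values $0$ and $1$. A family *separates* two sets of labels if some member is $0$ on one set and $1$ on the other. Tuples $\bar\psi$ of functions act coordinatewise.

**Definition 1 (Ben-David et al., 1995).** A class $\mathcal H$ *$\Psi$-shatters* a tuple $X$ of $n$ points if $\{0,1\}^n\subseteq\bar\psi(\mathcal H|_X)$ for some $\bar\psi\in\Psi^n$. The supremum of such $n$ is $\Psi\text{-dim}(\mathcal H)$. The family $\Psi$ is a *distinguisher* if it separates every two distinct labels.

We use the following distinguishers. Labels not mentioned are sent to $*$.

| Family | Sent to $1$ | Sent to $0$ |
|---|---|---|
| $\Psi_{\mathsf N}$ (Natarajan) | one label | one other label |
| $\Psi_<$ | one label | all smaller labels |
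| $\Psi_>$ | one label | all larger labels |
| $\Psi_{\rm fin}$ | one label | finitely many other labels |
| $\Psi_{\mathsf G}$ (graph) | one label | all other labels |
| $\Psi_{\mathsf P}$ (Pollard) | all labels above a threshold | all other labels |
| $\Psi_{\rm all}$ | a finite or cofinite set | all other labels |

We write $\mathsf N$ and $\mathsf G$ for the Natarajan and graph dimensions. Since $\mathsf G(\mathcal H)$ is the VC dimension of the 0-1 loss class of $\mathcal H$, uniform convergence holds if and only if $\mathsf G(\mathcal H)<\infty$.

**Learnability.** Learnability always means agnostic, possibly improper, PAC learnability under the risk $\mathsf R_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. An $n$-dimensional *pseudo-cube* is a finite nonempty $P\subseteq\mathcal Y^n$ such that, for each $v\in P$ and $i\in[n]$, some element of $P$ differs from $v$ exactly in coordinate $i$. The dimension $\mathsf{DS}(\mathcal H)$ is the supremum of the dimensions of pseudo-cubes contained in restrictions of $\mathcal H$. Note that $\mathsf N\le\mathsf{DS}$.

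**Fact 2 (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).** *A class is PAC learnable if and only if its DS dimension is finite. It then has a deterministic learner whose sample complexity is at most a fixed polynomial in the DS dimension, $1/\epsilon$ and $1/\delta$. There are pseudo-cubes of every positive dimension with Natarajan dimension $1$.*

**Computable learnability.** A class is *CPAC learnable* if it has a PAC learner that halts on every sample and outputs a program for a total function. It is *RER* if an algorithm lists programs for exactly its members. A *computable ERM* maps every sample to a program for a member of the class with least empirical risk.

When $\mathcal Y$ is infinite, we must say how an algorithm is handed a member of $\Psi$.

**Definition 3 (Effective families).** A *presentation* is a uniformly computable list of functions $\theta_0,\theta_1,\ldots:\mathbb N\to\{0,1,*\}$ such that:

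- **(P1)** it is decidable whether a finite system $\theta_{e_1}(y)=b_1,\dots,\theta_{e_t}(y)=b_t$ has a solution $y$;
- **(P2)** from the table of an eventually constant function, one can compute an index for it in the list.

An *effective family* is a sequence $\psi_i=\theta_{e(i)}$ with $e$ computable.

We fix a presentation throughout. The *standard* one lists just the eventually constant functions, by their tables. All seven families above are effective in every presentation. By (P1), equality of listed functions is decidable, so the way an effective family is listed does not affect the next definition.

**Definition 4 (Gourdeau et al., 2025).** A *$k$-witness* of $\Psi$-dimension for $\mathcal H$ maps each tuple $X$ of $k+1$ points and each $\bar\psi\in\Psi^{k+1}$, given by indices, to a pattern in $\{0,1\}^{k+1}\setminus\bar\psi(\mathcal H|_X)$. The least $k$ for which there is a computable $k$-witness is $c\text{-}\Psi\text{-dim}(\mathcal H)$, which is $\infty$ if there is none.

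**Gluing.** Partition the domain into finite *blocks*, and place a possibly empty class $P_j$ on block $j$. Fix a default label $y_0$, which is $0$ unless specified. The *glued class* consists of the constant function $y_0$ and the members of all the $P_j$, extended by $y_0$ outside their blocks. It is *sparse* if each $P_j$ has at most one member.

**Lemma 5.** *If every $P_j$ has $\Psi$-dimension at most $d$, the glued class has $\Psi$-dimension at most $d+1$. A sparse class has DS dimension at most $1$, and $\Psi$-dimension at most $1$ for every $\Psi$.*

*Proof.* If $x,x'$ lie in different blocks, every hypothesis takes the value $y_0$ on one of them. So, given $\psi,\psi'$, a pattern that differs from $\psi(y_0)$ at $x$ and from $\psi'(y_0)$ at $x'$ is missed. If $d+2$ points of block $j$ were shattered, then $P_j$ would realize all patterns but at most one, and would shatter $d+1$ of the points. Finally, a sparse class has at most three behaviours on any two points. ∎

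When the blocks are computable, the missed pattern in this proof is computable. To build a witness for a glued class, it therefore suffices to answer queries that lie within one block.

## 3 Comparing Distinguishers through Alternation

In this section, we solve the classical comparison problem and draw two consequences. The main theorem holds for every label space, a generality that Section 4 requires.

**Definition 6 (Domination).** A function $\psi$ *alternates* on a word if its values along the word are $0,1,0,\dots$ or $1,0,1,\dots$. A word is *$\Psi$-alternating* if some $\psi\in\Psi$ alternates on it. We say that $\Psi$ *dominates* $\Phi$, written $\Psi\succeq\Phi$, if for every $r$ there is $n$ such that every $\Phi$-alternating word of length $n$ has a $\Psi$-alternating subword of length $r$.

**Theorem 7.** *For families $\Psi,\Phi$ on any label space $\mathcal Y$, the following are equivalent.*

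1. *$\Psi\succeq\Phi$.*
2. *For every $d$ there is $D$ such that every class, on any domain, with $\Psi$-dimension at most $d$ has $\Phi$-dimension at most $D$.*
3. *Every $\mathcal H\subseteq\mathcal Y^{\mathbb N}$ of finite $\Psi$-dimension has finite $\Phi$-dimension.*

*Proof.* **(1) implies (2).** Let $q=d+1$ and $\ell=2^q$. Let $n\ge2\ell$ be given by domination for $r=2\ell$. By Ramsey's theorem, choose $M$ so that every colouring of the $\ell$-subsets of $[M]$ with $2^{q2^\ell}$ colours has a homogeneous set of size $n$. We show that if $\mathcal H$ $\Phi$-shatters $q2^M$ points, then it $\Psi$-shatters $q$ points.

Name the shattered points $x_{j,c}$, for $j\in[q]$ and $c\in\{0,1\}^M$, and let $\varphi_{j,c}$ be the functions that shatter them. For each $t\in[M]$, choose $h_t\in\mathcal H$ with
$$\varphi_{j,c}(h_t(x_{j,c}))=c_t\qquad\text{for all }j,c.$$
Colour $t_1<\dots<t_\ell$ by the set of pairs $(j,b)\in[q]\times\{0,1\}^\ell$ for which there are $c$ and $\psi\in\Psi$ with
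$$\psi(h_{t_a}(x_{j,c}))=b_a\qquad\text{for all }a\in[\ell].$$
Let $T$ be homogeneous of size $n$.

Fix $j$, and choose $c$ that alternates along $T$. The word $(h_t(x_{j,c}))_{t\in T}$ is $\Phi$-alternating, so some $\psi\in\Psi$ alternates on a subword of length $2\ell$. Every $b\in\{0,1\}^\ell$ is a subsequence of an alternating binary sequence of length $2\ell$. Hence the common colour contains every pair $(j,b)$.

Now fix $t_1<\dots<t_\ell$ in $T$, and list $\{0,1\}^q$ as $p^1,\dots,p^\ell$. For each $j$, the pair $(j,(p^1_j,\dots,p^\ell_j))$ supplies a point $x_{j,c}$ and a member of $\Psi$. These $q$ points are distinct, and $h_{t_a}$ realizes $p^a$ on them.

**(2) implies (3)** is immediate.

**(3) implies (1).** Suppose that domination fails for $r$. For each $m$, take a word of length $2^{m+1}$ on which some $\varphi\in\Phi$ alternates and which has no $\Psi$-alternating subword of length $r$. Cut it into $2^m$ consecutive pairs, and list $\{0,1\}^m$ as $p^1,\dots,p^{2^m}$. For $i\in[m]$, let $h_t(i)$ be the letter of the $t$-th pair on which $\varphi$ equals $p^t_i$. Then $P_m=\{h_t\}_t$ $\Phi$-shatters $[m]$.

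For each $i$, the word $(h_t(i))_t$ is a subword of the original word. Thus, for each $\psi\in\Psi$, the stars in $(\psi(h_t(i)))_t$ can be replaced by bits so that the sequence changes value fewer than $r$ times. On $k$ points, $P_m$ therefore realizes at most $kr+1$ binary patterns under any $\bar\psi$. Shattering requires $2^k\le kr+1$, so $\Psi\text{-dim}(P_m)$ is bounded independently of $m$. Gluing the $P_m$ refutes (3). ∎

We call two families *equivalent* if each dominates the other. We will often cut an alternating word into consecutive pairs $a_1b_1a_2b_2\cdots$. The alternating function takes one value on all the $a_i$ and the other on all the $b_i$, so it also alternates on any selection of the pairs.

Call a family *bounded* if, for some $b$, all its active members have supports of size at most $b$.

**Observation 8.** *Every distinguisher dominates every bounded family.*

Indeed, among $b^2r$ pairs over $b$ letters, some pair occurs $r$ times. When $\mathcal Y$ is finite every family is bounded, and we recover the equivalence of all distinguishers.

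### 3.1 A Meta-Characterization for Uniform Convergence

**Corollary 9.** *Finiteness of the $\Psi$-dimension characterizes uniform convergence if and only if the following hold.*

1. *$\Psi$ is a distinguisher.*
2. *For some $b$, $\Psi$ does not separate any two sets that both have more than $b$ labels.*
3. *For every $r$ there is $n$ such that, for each label $y$ and each set $Z$ of $n$ other labels, $\Psi$ separates $y$ from some $r$-subset of $Z$.*

*Proof.* By Theorem 7, we must decide when $\Psi$ is equivalent to $\Psi_{\mathsf G}$.

First, $\Psi_{\mathsf G}\succeq\Psi$ if and only if (2) holds. Under (2), in a $\Psi$-alternating word either the $a_i$ or the $b_i$ take at most $b$ values. The pairs that share the most frequent of these values form a $\Psi_{\mathsf G}$-alternating subword. If (2) fails, there are arbitrarily long $\Psi$-alternating words with distinct letters, whereas a $\Psi_{\mathsf G}$-alternating word with distinct letters has length at most $3$.

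Now assume (2). A sufficiently long $\Psi_{\mathsf G}$-alternating word contains either a long subword $yzyz\cdots$ or a long subword $yz_1yz_2\cdots$ with distinct $z_i$. So (1) and (3) imply $\Psi\succeq\Psi_{\mathsf G}$.

Conversely, suppose that $\Psi\succeq\Psi_{\mathsf G}$. Words of the first kind give (1). For (3), let $r>b$, and take a $\psi$-alternating subword of length $2r$ of a word of the second kind. By (2), one of the two groups of $r$ letters on which $\psi$ is constant contains a repeated letter, which must be $y$. The other group consists of $r$ distinct $z_i$. ∎

### 3.2 The Six Order-Invariant Dimensions

A family is *order-invariant* if, whenever it separates finite sets $A$ and $B$, it also separates their images under every strictly increasing map $A\cup B\to\mathbb N$. All the families in our table have this property.

**Theorem 10.** *Every order-invariant distinguisher is equivalent to exactly one of six families, which are strictly ordered by domination as follows:*
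$$\Psi_{\mathsf N}\ \prec\ \Psi_<,\ \Psi_>\ \prec\ \Psi_{\mathsf G}\ \prec\ \Psi_{\mathsf P}\ \prec\ \Psi_{\rm all}.$$
*The families $\Psi_<$ and $\Psi_>$ are incomparable.*

*Proof.* Consider words $a_1b_1\cdots a_rb_r$ with $r\ge2$ in which $A=\{a_i\}$ and $B=\{b_i\}$ are disjoint. We single out five types:

- *pair*: $|A|=|B|=1$;
- *down*: one set is a single label, and the other consists of $r$ smaller labels;
- *up*: one set is a single label, and the other consists of $r$ larger labels;
- *threshold*: $|A|=|B|=r$, and one set lies entirely below the other;
- *monotone*: the word is strictly monotone.

Every sufficiently long alternating word has a subword of length $2r$, of one of these types, on which the same function alternates. To see this, use Ramsey's theorem to select $2r$ pairs with two properties. Each of the sequences $(a_i)$ and $(b_i)$ is constant or strictly monotone. Moreover, the truth values of $a_i<b_j$ and of $a_j<b_i$ do not depend on the choice of $i<j$. Take the subword $a_1b_2a_3b_4\cdots$. If the two truth values differ, it is monotone. Otherwise one of its two sets lies below the other, and it has one of the first four types.

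For order-invariant $\Psi$, whether a word of a given type is $\Psi$-alternating depends only on the type and on $r$. If it holds for $r$, it holds for smaller values. Let $\tau(\Psi)$ be the set of types for which it holds for all $r$. The previous paragraph, applied with large $r$, shows that $\tau(\Phi)\subseteq\tau(\Psi)$ implies $\Psi\succeq\Phi$.

For a distinguisher, $\tau$ contains *pair*. By passing to subsets of $A$ and $B$, we see that *monotone* implies *threshold*, which implies both *up* and *down*. This leaves six possible sets $\tau$, and the six listed families realize them. For each of these families, a word whose type is outside $\tau$ has no alternating subword of length $4$. Hence there are no further dominations. ∎

## 4 Comparing Computable Dimensions

In this section, we prove the main result. A witness must rule out a pattern for infinitely many labels after a finite computation. It is therefore sensitive to the behaviour of labels that have not yet been encountered, and the next definition records these behaviours.

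**Definition 11 (Ideal labels).** Identify $y\in\mathbb N$ with the sequence $(\theta_e(y))_e\in\{0,1,*\}^{\mathbb N}$. The space $\widehat{\mathcal Y}$ of *ideal labels* is the closure of $\mathbb N$ in the product topology. We extend the listed functions to it by $\theta_e(u)=u_e$.

The space $\widehat{\mathcal Y}$ is compact. For the standard presentation it is $\mathbb N\cup\{\infty\}$, where $\psi(\infty)$ is the eventual value of $\psi$.

**Theorem 12.** *For effective families $\Psi$ and $\Phi$, the following are equivalent.*

1. *$\Psi\succeq\Phi$ as families on $\widehat{\mathcal Y}$.*
2. *For every $k$ there are $k'$ and an algorithm which, given oracle access to any $k$-witness of $\Psi$-dimension for any $\mathcal H\subseteq\mathbb N^{\mathbb N}$, computes a $k'$-witness of $\Phi$-dimension for $\mathcal H$.*
3. *Relative to every oracle, $c\text{-}\Psi\text{-dim}(\mathcal H)<\infty$ implies $c\text{-}\Phi\text{-dim}(\mathcal H)<\infty$ for all $\mathcal H\subseteq\mathbb N^{\mathbb N}$.*

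*If the ideal labels form a uniformly computable list, as they do for the standard presentation, these are also equivalent to:*

4. *$c\text{-}\Psi\text{-dim}(\mathcal H)<\infty$ implies $c\text{-}\Phi\text{-dim}(\mathcal H)<\infty$ for all $\mathcal H\subseteq\mathbb N^{\mathbb N}$.*

*In that case, whenever (4) fails, it fails on a sparse RER class.*

Before giving the proof, we show that the classical dimension does not determine the computable one.

**Corollary 13.** *For a decidable $A\subseteq\mathbb N$, let $\Psi^A$ consist of $\Psi_{\rm fin}$ and the members of $\Psi_{\mathsf G}$ that send a label of $A$ to $1$. Then $\Psi^A\text{-dim}(\mathcal H)=\mathsf G(\mathcal H)$ for all $A$ and $\mathcal H$. However, finite computable $\Psi^A$-dimension implies finite computable $\Psi^B$-dimension if and only if $B\subseteq A$.*

*Proof.* Each member of $\Psi^A$ agrees on its support with a member of $\Psi_{\mathsf G}$, and a shattering involves only finitely many labels. This gives the equality. If $B\subseteq A$, then $\Psi^B\subseteq\Psi^A$. If $y\in B\setminus A$, the words $y\,\infty\,y\,\infty\cdots$ are $\Psi^B$-alternating, but $\Psi^A$ does not separate $y$ from $\infty$. Apply Theorem 12 with the standard presentation. ∎

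Clearly (2) implies (3) and (4). The next two subsections prove the remaining implications of Theorem 12.

### 4.1 Domination as a Sufficient Condition

*Proof that (1) implies (2).* By Theorem 7 over $\widehat{\mathcal Y}$, there is $k'\ge k$ such that classes with ideal labels and $\Psi$-dimension at most $k$ have $\Phi$-dimension at most $k'$. Let $w$ be the given witness, and let $(X,\bar\varphi)$ be a query with $k'+1$ points.

Let $C_s$ be the set of $v\in\mathbb N^X$ such that
$$\bar\psi(v|_{X'})\ne w(X',\bar\psi)$$
for all tuples $X'$ of $k+1$ points of $X$ and all $\bar\psi$ with indices at most $s$. Then $\mathcal H|_X\subseteq C_s$.

The finite set $\bar\varphi(C_s)$ is computable from $w$. Indeed, membership of $v$ in $C_s$ and the value $\bar\varphi(v)$ depend only on the values of finitely many listed functions at the entries of $v$, and (P1) tells us which combinations of values occur. The algorithm searches for $s$ and a binary pattern outside $\bar\varphi(C_s)$, and outputs that pattern. Any output is correct.

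Suppose that the search never ends. For each binary pattern $p$ and each $s$, choose $v^{p,s}\in C_s$ with $\bar\varphi(v^{p,s})=p$. By compactness, a subsequence converges to some $v^p\in\widehat{\mathcal Y}^X$. Every listed function is eventually constant along each coordinate of this subsequence. Hence $\bar\varphi(v^p)=p$, and $v^p$ satisfies all the constraints imposed by $w$. The class $\{v^p\}_p$ then has $\Psi$-dimension at most $k$ and $\Phi$-dimension $k'+1$, a contradiction. ∎

### 4.2 Domination as a Necessary Condition

*Proof of the remaining implications.* Suppose that (1) fails. By Theorem 7, there is $d\ge1$ such that, for each $n\ge1$, some finite $P_n\subseteq\widehat{\mathcal Y}^n$ $\Phi$-shatters $[n]$ and has $\Psi$-dimension at most $d$. Increasing $d$ by one, we may assume that each $P_n$ contains the zero vector.

Let $O$ be an oracle that computes a list of ideal labels, beginning with $0$, which includes all entries of all the $P_n$. If all ideal labels form a uniformly computable list, take $O=\emptyset$. All computations below are relative to $O$.

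**Constructing $\mathcal H$.** A *task* is a tuple $(e,n,P,\bar\varphi)$. Here $e$ is a program, $P$ is a finite set of $n$-tuples of listed labels containing the zero vector, and $\bar\varphi\in\Phi^n$ satisfies $\{0,1\}^n\subseteq\bar\varphi(P)$. Enumerate the tasks, and give each the next block $X$ of $n$ points. A task is *spoiled at stage $s$* if $P$ shatters some $d+1$ coordinates using functions among $\psi_0,\dots,\psi_s$. This is decidable.

Run $e$ on $(X,\bar\varphi)$. Suppose that it halts after $t$ steps with an output $p\in\{0,1\}^n$, and that the task is not spoiled at stage $t$. Choose $v\in P$ with $\bar\varphi(v)=p$. For each $i$, search for a natural number $y_i$ that agrees with $v_i$ under $\psi_0,\dots,\psi_t$ and under the $i$-th entry of $\bar\varphi$. One exists because $v_i$ lies in the closure of $\mathbb N$. Place the single function $(y_1,\dots,y_n)$ on the block. In all other cases, place nothing.

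The glued class $\mathcal H$ is sparse, and it is RER if $O=\emptyset$.

**There is no computable witness for $\Phi$.** Suppose that $e$ computes an $(n-1)$-witness. A task $(e,n,P_n,\bar\varphi)$ is never spoiled. So $\mathcal H$ realizes the pattern that $e$ outputs on its block, a contradiction.

**There is a computable $d$-witness for $\Psi$.** Consider a query $(X',\bar\psi)$ inside the block of a task $(e,n,P,\bar\varphi)$, and let $s$ be the largest index in $\bar\psi$. We distinguish two cases.

1. The run of $e$ halts within $s$ steps, or the task is spoiled at stage $s$. Then we can compute $\mathcal H|_{X'}$. It has at most two elements, so we can output a missed pattern.
2. Otherwise, output a binary pattern outside $\bar\psi(P|_{X'})$. One exists because the task is not spoiled at stage $s$. A function placed on the block at a time $t>s$ has the same image under $\bar\psi$ as some member of $P$, and $P$ contains the zero vector. So the output is correct.

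Thus (3) fails, and (4) fails when $O=\emptyset$. ∎

## 5 Distinguishers and Learnability with $|\mathcal Y|=\infty$

In this section, we ask which distinguishers give sufficient or necessary conditions for learning.

### 5.1 Sufficient Conditions

Call $\Psi$ *sufficient* if every class of finite $\Psi$-dimension is PAC learnable. In contrast with Theorem 12, this property transfers to the computable setting without ideal labels, because a learner may ignore labels larger than those it has seen.

**Proposition 14.** *An effective family $\Psi$ is sufficient if and only if every class of finite computable $\Psi$-dimension is CPAC learnable.*

*Proof.* Let $\Psi$ be sufficient, and let $w$ be a computable $k$-witness for $\mathcal H$. By Lemma 5 and Fact 2, there is $d\ge1$ that bounds the dimension of every pseudo-cube of $\Psi$-dimension at most $k$.

**Finite classes.** Let $I=\{0,\dots,L\}$. Consider the partial functions from $I$ to $I$ that avoid the pattern $w(X,\bar\psi)$ for all $X$ in their domain and all $\bar\psi$ with indices at most $s$. Complete each to a function on $I$ using its own private label greater than $L+1$. Call the resulting class $F_{L,s}$.

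A pseudo-cube of dimension at least $2$ in a restriction of $F_{L,s}$ uses no private label. Indeed, a vector with a private label in one coordinate would share it with a neighbour in another direction, although that label determines the function. For large $s$, the functions $\psi_0,\dots,\psi_s$ exhibit all restrictions of $\Psi$ to $I$. Such a pseudo-cube then has $\Psi$-dimension at most $k$, so $\mathsf{DS}(F_{L,s})\le d$.

We can therefore search for $s$ with $\mathsf{DS}(F_{L,s})\le d$, and we set $F_L=F_{L,s}$. For each $h\in\mathcal H$, some member of $F_L$ is correct on every example in $I^2$ on which $h$ is correct.

**The learner.** Split the sample into halves of size $m$. Let $\epsilon=1/a$, where $a\ge2$ is the largest integer such that $(1-\epsilon)^m\le\epsilon$ and $m$ is at least the bound of Fact 2 for $(d,\epsilon,\epsilon)$. If there is no such $a$, output the zero function.

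Let $L$ be the largest number that occurs in the first half, as a point or as a label. In the second half, replace every example outside $I^2$ by $(0,L+1)$. Given the first half, this is an i.i.d. sample from a modification $D'$ of the data distribution $D$. Apply to it an $(\epsilon,\epsilon)$-learner for $F_L$, and extend the output by $0$ to a function $f$ on $\mathbb N$.

Such a learner can be found computably. It may be taken to be a finite table with predictions in $\{0,\dots,L+1\}$. Its guarantee for all distributions on $I\times\{0,\dots,L+1\}$ is a first-order statement over the reals, which is decidable by Tarski's theorem.

Let $t$ be least with $\Pr_D[\max(x,y)>t]\le\epsilon$. Then $\Pr_D[\max(x,y)\ge t]>\epsilon$, so $L\ge t$ with probability at least $1-\epsilon$. Hence, with probability at least $1-2\epsilon$,
$$\mathsf R_D(f)\le\mathsf R_{D'}(f)+\epsilon\le\min_{g\in F_L}\mathsf R_{D'}(g)+2\epsilon\le\inf_{h\in\mathcal H}\mathsf R_D(h)+3\epsilon.$$
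Since $\epsilon\to0$ as $m\to\infty$, the class $\mathcal H$ is CPAC learnable.

**The converse.** If $\Psi$ is not sufficient, then for some $k$ there are pseudo-cubes of unbounded dimension with $\Psi$-dimension at most $k$. Computably assign a block to every finite class $P\subseteq\mathbb N^n$, for all $n\geq 1$, and place $P$ there only if $\Psi\text{-dim}(P)\le k$. The glued class is not learnable. Given a query with $k+2$ points in the block of $P$, output a pattern missed by both $P$ and the zero function, if there is one. If there is none, then $P$ was not placed, and any pattern missed by the zero function will do. This is a computable witness. ∎

The next lemma provides sufficient distinguishers strictly below the graph distinguisher.

**Lemma 15.** *For any linear order $<$ on any label space, $\mathsf{DS}(\mathcal H)\le2\,\Psi_<\text{-dim}(\mathcal H)$.*

*Proof.* Let $P$ be an $n$-dimensional pseudo-cube of $\Psi_<$-dimension at most $d$, and let $Y$ be its finite set of labels. For $S\subseteq[n]$ and $y\in Y^S$, let $m_{S,y}(v)=\prod_{i\in S}\mathbf 1[v_i=y_i]$. These monomials span $\mathbb R^P$.

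If $|S|>d$, the members of $\Psi_<$ centred at the $y_i$ miss a pattern. So for some $J\subseteq S$ and all $v\in P$,
$$\prod_{i\in S\setminus J}\mathbf 1[v_i=y_i]\ \prod_{i\in J}\Big(1-\sum_{z\in Y,\ z\ge y_i}\mathbf 1[v_i=z]\Big)=0.$$
In the expansion, $m_{S,y}$ has coefficient $\pm1$. Every other term has a smaller set of coordinates, or has the same set and a label vector $y'\ne y$ with $y'\ge y$ coordinatewise. By induction, the monomials with $|S|\le d$ span $\mathbb R^P$. Choose a basis among them.

Deleting coordinate $i$ leaves at most $|P|/2$ distinct vectors, so at most $|P|/2$ basis elements omit $i$. Summing over $i$ gives $n|P|/2\le d|P|$. ∎

### 5.2 Necessary Conditions

**Theorem 16.** *Every PAC learnable class has finite $\Psi$-dimension if and only if $\Psi$ is bounded. For effective $\Psi$, every CPAC learnable class has finite computable $\Psi$-dimension if and only if $\Psi$ is bounded.*

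*Proof.* If $\Psi$ is bounded, then $\Psi_{\mathsf N}\succeq\Psi$ by Observation 8. So learnable classes have finite $\Psi$-dimension by Theorem 7. For effective $\Psi$, this domination also holds over $\widehat{\mathcal Y}$, since inactive functions stay inactive and a finite support acquires no ideal labels. CPAC learnable classes have finite computable Natarajan dimension (Gourdeau et al., 2025, Theorem 16), so Theorem 12 applies.

If $\Psi$ is unbounded, it separates a single label from a set of $r$ labels for every $r$. Passing to subsets, either we can take the set to lie above the single label for every $r$, or we can take it to lie below for every $r$. We treat the first case; the second uses $\Psi_>$ in place of $\Psi_<$.

For every $m\ge1$ and all labels $y<z_1<\dots<z_{2^m}$, form the following version of the Cantor class of Daniely et al. (2015). List $\{0,1\}^m$ as $p^1,\dots,p^{2^m}$, and let $h_t(i)$ be $y$ if $p^t_i=1$ and $z_t$ otherwise. Glue all these classes computably. The result $\mathcal H$ has infinite $\Psi$-dimension.

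Each piece has $\Psi_<$-dimension at most $1$, because none of its labels lies below $y$ and each $z_t$ is used by at most one hypothesis. The restrictions of $\mathcal H$ to finite sets are finite and computable, so $c\text{-}\Psi_<\text{-dim}(\mathcal H)\le2$. By Lemma 15 and Proposition 14, $\mathcal H$ is CPAC learnable. ∎

**Corollary 17.** *No $\Psi$-dimension characterizes PAC learnability, and no computable $\Psi$-dimension of an effective family characterizes CPAC learnability. An order-invariant distinguisher gives a necessary condition if it is equivalent to $\Psi_{\mathsf N}$, and a sufficient condition otherwise.*

*Proof.* A family that gives a necessary condition is bounded, and so is dominated by $\Psi_{\mathsf N}$. By Fact 2, Lemma 5 and Theorem 7, it is not sufficient. Proposition 14 gives the computable statement. The last claim follows from Theorems 7 and 10 and Lemma 15. ∎

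**Remark 18.** Pseudo-cubes of Natarajan dimension $1$ can be found by exhaustive search. Gluing one of each dimension gives an unlearnable class with computable Natarajan dimension at most $2$ whose labels on $[n]$ are computably bounded. Observation 20 of Gourdeau et al. (2025), which asserts CPAC learnability under these conditions, therefore needs a further hypothesis. By Proposition 14, it becomes true if $\Psi_{\mathsf N}$ is replaced by $\Psi_<$ or $\Psi_{\mathsf G}$, even without the bound on the labels.

### 5.3 Learning by a Computable ERM

Call $\mathcal H$ *ERM-embeddable* if it is contained in a class that has uniform convergence and a computable ERM. For finite label spaces this is equivalent to CPAC learnability, and it is how Delle Rose et al. (2023) and Gourdeau et al. (2025) build their learners. In view of Corollary 9, one might expect the computable graph dimension, or one of its variants from Corollary 13, to characterize it in general.

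**Theorem 19.** *There is no effective family $\Psi$ such that the ERM-embeddable classes are exactly those of finite computable $\Psi$-dimension. Moreover, some RER class of graph dimension at most $1$ is CPAC learnable but not ERM-embeddable.*

We use a theorem of Alon et al. (2021), which Pabbaraju (2024) applied to multiclass compression. For every $m$, there is a set $Q$ of partial $\{0,1\}$-valued functions on a finite domain with the following two properties. No two points receive all four total patterns from $Q$. Every binary class that contains an extension of each $q\in Q$ has VC dimension at least $m$. We may assume that every $q$ has nonempty domain.

*Proof.* **Case 1: some active $\psi\in\Psi$ has infinite support.** Choose a bit $b$ with $\psi^{-1}(b)$ infinite, and a label $y$ with $\psi(y)=1-b$. Assign a block $X$ of $n$ points to each pair $(e,n)$, and run program $e$ on $(X,(\psi,\dots,\psi))$. If it outputs $p\in\{0,1\}^n$ after $t$ steps, find $z>t$ with $\psi(z)=b$, and place on $X$ the function with values in $\{y,z\}$ that realizes $p$. Glue with default label $y$. The class has no computable witness, and it is sparse, so it has uniform convergence.

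It also has a computable ERM. Given a sample with largest label $L$, run the programs of the blocks that meet the sample for $L$ steps. Minimize the empirical risk over the hypotheses found and the constant $y$. On the sample points, any other hypothesis takes only the value $y$ or a value above $L$, so it does no better than the constant. The class is thus ERM-embeddable and has infinite computable $\Psi$-dimension.

**Case 2: every active $\psi\in\Psi$ has finite support.** Assign a block to each pair $(e,Q)$, where $Q$ is a set of nonempty partial binary functions on the block with the first property above. Regard each $q\in Q$ as a sample. Run $e$ on every $q$, and run each resulting program on the domain of that $q$. Suppose that all of this halts, after $t$ steps in total, and that the output for some $q$ errs on $q$. Then place the first such $q$ on the block, completed by the label $t+2$. Otherwise place nothing. The glued class $\mathcal H$ is sparse and RER, and does not depend on $\Psi$.

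Suppose that $e$ is a computable ERM for some $\mathcal H'\supseteq\mathcal H$. All the computations for $(e,Q)$ halt. No output can err, since otherwise $e$ would err on a sample realized by $\mathcal H$. So $\mathcal H'$ contains an extension of every $q\in Q$. The VC dimension of $\{x\mapsto\mathbf 1[g(x)=1]:g\in\mathcal H'\}$ is therefore infinite, and hence so is $\mathsf G(\mathcal H')$. Thus $\mathcal H$ is not ERM-embeddable.

We now compute a $2$-witness for $\Psi$. Consider a query with three points in the block of $(e,Q)$. If one of its functions is inactive, which (P1) decides, output a pattern using a bit that the function omits. Otherwise, use (P1) and (P2) to find $L$ bounding the three supports, and run the computation of the block for $L$ steps.

If it has finished, we know the at most two behaviours of $\mathcal H$ on the three points. If not, any label $t+2$ used later is sent to $*$. A later hypothesis can then realize a binary pattern only if its $q$ is defined on all three points. By Sauer's lemma, such $q$ have at most four behaviours there, and the zero function adds at most one. In both situations we can compute one of the eight patterns that is missed.

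This proves the first statement. For the second, apply Case 2 to $\Psi_<$, and use Lemma 15 and Proposition 14. ∎

### 5.4 Sufficiency Is Not a Local Property

Boundedness and the conditions of Corollary 9 have a common form: each of their clauses is verified by inspecting tuples of labels of one fixed length. To make this precise, define the *trace* of $(y_1,\dots,y_n)$ to be
$$\{(\psi(y_1),\dots,\psi(y_n)):\psi\in\Psi\},$$
and let $T_n(\Psi)$ be the set of traces of all $n$-tuples. A property of distinguishers is *local* if there are sets $\mathcal C_{r,n}$, not necessarily computable, such that the property holds exactly when
$$\text{for every }r\text{ there is }n\text{ with }T_n(\Psi)\in\mathcal C_{r,n}.$$
For a distinguisher, the trace records which entries of the tuple are equal. Thus giving a necessary condition for learnability, and characterizing uniform convergence, are local properties.

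**Theorem 20.** *Sufficiency is not a local property of distinguishers on a countably infinite label space.*

The proof builds distinguishers that contain a copy of $\Psi_<$ on every small set of labels, but still fail to detect large pseudo-cubes. It rests on the following lemma, proved in Appendix A.

**Lemma 21.** *For every $j\ge1$ there are disjoint finite sets $Y_{j,1},\dots,Y_{j,j}$, a pseudo-cube $P_j\subseteq\prod_iY_{j,i}$, and a relation "$y$ is between $z$ and $z'$" on triples of distinct labels within each $Y_{j,i}$, such that:*

1. *Every nonempty $W\subseteq Y_{j,i}$ with $|W|\le j$ has an element that is not between two elements of $W$.*
2. *Suppose that $P_j$ shatters four coordinates using functions $\psi_i$, each of which sends exactly one label $y_i\in Y_{j,i}$ to $1$. Then some $y_i$ is between two labels that $\psi_i$ sends to $0$.*

*Proof of Theorem 20.* For a set $S$ of positive integers, form a label space as a disjoint union of *parts*, each carrying its betweenness relation. The *special* parts are the $Y_{j,i}$ with $j\in S$. The *background* parts are countably infinitely many copies of each nonempty $W\subseteq Y_{j,i}$ with $|W|\le j$, for all $j$ and $i$.

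Let $\Psi_S$ contain all functions with values in $\{0,*\}$. Let it also contain every function that sends exactly one label $y$ to $1$, provided that $y$ is not between two labels of its own part that are sent to $0$. This is a distinguisher.

**If $S$ is infinite, $\Psi_S$ is not sufficient.** By Lemma 21(2), each $P_j$ with $j\in S$ has $\Psi_S$-dimension at most $3$. Gluing them gives an unlearnable class of finite $\Psi_S$-dimension.

**If $S$ is finite, $\Psi_S$ is sufficient.** By repeated use of Lemma 21(1), order each background part so that no label is between two of its predecessors. Extend these orders to a linear order in which the finitely many special labels come first. The members of $\Psi_<$ centred at background labels belong to $\Psi_S$, and the remaining members have supports of bounded size. So $\Psi_S\succeq\Psi_<$ by Observation 8. Theorem 7 and Lemma 15 give sufficiency.

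**$T_n(\Psi_S)$ depends only on $S\cap[n]$.** The trace of a tuple is determined by which entries are equal, which share a part, and which are between others. Entries of an $n$-tuple that lie in a special part with $j>n$ can therefore be moved to an unused background copy without changing the trace.

Suppose that sufficiency were local. By the last paragraph,
$$\{S:\Psi_S\text{ is sufficient}\}=\bigcap_r\bigcup_n\{S:T_n(\Psi_S)\in\mathcal C_{r,n}\}$$
would be a countable intersection of open subsets of Cantor space. But this is the collection of finite sets, which is countable and dense. This contradicts the Baire category theorem. ∎

## 6 Conclusion

We replaced the equivalence of all distinguishers, which holds for finite label spaces, by an exact comparison criterion. Classical dimensions are compared by alternation on the labels, and computable dimensions by alternation on their compactification. The two orders differ, and we located learnability and computable ERM with respect to them.

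Two questions remain. The bound in Theorem 7 comes from Ramsey's theorem, and we do not know its true order. For presentations whose ideal labels cannot be computably listed, Theorem 12 settles the uniform and relativized comparisons, but leaves the unrelativized one open.

## A Proof of Lemma 21

Two distinct vertices of a hypergraph are *adjacent* if they lie in a common hyperedge. A *cover* of a hypergraph is a hypergraph with at least one hyperedge, together with a vertex map $\pi$ to the original, satisfying two conditions. First, $\pi$ maps each hyperedge bijectively onto a hyperedge. Second, for each hyperedge $s$ of the cover and each hyperedge $t$ of the original, there is a hyperedge $s'$ of the cover with $\pi(s')=t$ and $\pi(s\cap s')=\pi(s)\cap t$.

We use two published results.

- For every $N$, every finite hypergraph has a finite cover whose adjacency graph has no induced cycle of length between $4$ and $N$ (Otto, 2012).
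- A finite graph with no induced cycle of length at least $4$ is the intersection graph of a family of subtrees of a tree (Gavril, 1974).

Recall also that finitely many pairwise intersecting subtrees of a tree have a common node.

**The construction.** Apply Otto's theorem with $N=16+36j$ to the hypergraph on $[j]\times\{0,1\}$ whose hyperedges are the graphs of the functions $[j]\to\{0,1\}$. Let $Y_{j,i}=\pi^{-1}(\{i\}\times\{0,1\})$. Each hyperedge of the cover has exactly one vertex in each $Y_{j,i}$, so we may regard it as a vector. By the second condition on covers, these vectors form a pseudo-cube $P_j$. Let $\Gamma$ be the adjacency graph. No two labels of the same $Y_{j,i}$ are adjacent.

For distinct $y,z,z'\in Y_{j,i}$, say that $y$ is *between* $z$ and $z'$ if:

- **(a)** some vertex $p$ is adjacent to $y$ and $z$, but not to $z'$;
- **(b)** some vertex $p'$ is adjacent to $y$ and $z'$, but not to $z$;
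- **(c)** every path in $\Gamma$ from $z$ to $z'$ with at most $3j$ vertices contains a neighbour of $y$.

**Proof of (1).** Let $W$ be a minimal counterexample, so that $3\le|W|\le j$. For each $y\in W$, choose $z,z'\in W$ and $p,p'$ as in the definition. Let $G$ be the subgraph of $\Gamma$ induced by $W$ and all the chosen vertices. It has at most $3j$ vertices.

For a set $U$ of vertices of $G$, let $W_U$ be the set of elements of $W$ that are neither in $U$ nor adjacent to a vertex of $U$. Choose $U$ maximal among the connected sets that meet $W$ and have $W_U\ne\emptyset$. Such sets exist, since any singleton of $W$ qualifies. By maximality,
$$\text{every vertex of }G\setminus U\text{ with a neighbour in }U\text{ is adjacent to all of }W_U.\tag{$\dagger$}$$
No two elements of $W$ are adjacent, so $(\dagger)$ gives $W\subseteq U\cup W_U$.

The set $W_U$ is a proper subset of $W$. By minimality, some $y\in W_U$ is not between two elements of $W_U$. Hence one of the labels $z,z'$ chosen for $y$ lies in $U$, say $z$.

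If $z'\in U$, a path inside $U$ joins $z$ to $z'$ and contains no neighbour of $y$, contradicting (c). If $z'\in W_U$, consider the vertex $p$ chosen for $y$. It is adjacent to $y$, so it lies outside $U$, and it is adjacent to $z\in U$. By $(\dagger)$ it is adjacent to $z'$, contradicting (a).

**Proof of (2).** The all-ones pattern is realized, so the four labels $y_i$ are pairwise adjacent. For each pair $\{i,k\}$ of the four coordinates, choose $v^{ik}\in P_j$ that realizes $0$ at $i$ and $k$, and $1$ at the other two. Write $z_i^k=v^{ik}_i$. Thus $\psi_i(z_i^k)=0$, and $v^{ik}_l=y_l$ at the other two coordinates $l$.

There are twelve choices of a coordinate $i$ and a pair $\{k,k'\}$ of other coordinates. For each, select a path from $z_i^k$ to $z_i^{k'}$ that has at most $3j$ vertices and contains no neighbour of $y_i$, if such a path exists. Let $V$ consist of the four $y_i$, the twelve $z_i^k$, and the vertices of the selected paths.

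Since $|V|\le N$, Gavril's theorem represents the graph induced on $V$ by subtrees $T_a$, for $a\in V$, of a tree $T$. Root $T$ at a common node of the four $T_{y_i}$. Let $\rho_{ik}$ be a common node of the subtrees of the labels of $v^{ik}$ at the four coordinates.

The subtree of $z_i^k$ is disjoint from $T_{y_i}$, so it lies in one component $K_i^k$ of $T\setminus T_{y_i}$. Because $T_{y_i}$ contains the root, $K_i^k$ consists of a node and all its descendants. The sets $K_i^k$ and $K_k^i$ both contain $\rho_{ik}$, so one contains the other. There are six pairs and only four coordinates. Hence there are distinct $i,k,k'$ with
$$K_i^k\subseteq K_k^i\qquad\text{and}\qquad K_i^{k'}\subseteq K_{k'}^i.$$
Put $z=z_i^k$ and $z'=z_i^{k'}$. We show that $y_i$ is between them.

The subtree $T_z$ lies in $K_k^i$, which is disjoint from $T_{y_k}$. So $y_k$ is not adjacent to $z$. It is adjacent to $y_i$, and also to $z'$, since $y_k$ and $z'$ both occur in $v^{ik'}$. This proves (b) and shows that $z\ne z'$. Exchanging $k$ and $k'$ proves (a).

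Finally, $\rho_{ik'}$ lies in $T_{y_k}$, and therefore outside $K_i^k$. Thus $K_i^k$ and $K_i^{k'}$ are different components of $T\setminus T_{y_i}$. The subtrees along any path in $V$ from $z$ to $z'$ have connected union, so one of them meets $T_{y_i}$. Such a path contains $y_i$ or a neighbour of $y_i$, and in the first case it contains a neighbour as well. So no path was selected for $(i,\{k,k'\})$, which is condition (c). ∎
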